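# Nonnegative forms with sublevel sets of maximal eigenvalue sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhasov and Lasserre proved that a bound on an orthogonally invariant norm of an $n$-variate form of degree $d$ forces its sublevel set to have at least the volume of a certain ball. We show that this is the limit $m\to\infty$ of an exact spectral inequality. For every such norm, every even $d\ge4$ and every $m\ge C_nd^n$, the same ball is the unique maximizer of the sum of the first $m$ Dirichlet eigenvalues. The order $d^n$ is optimal. For Bombieri norm the inequality holds for all $m\ge1$, with a dimension-free remainder. We also treat sums of squares with a bounded Gram matrix.

## Introduction

The unit ball $\mathrm B\subset\mathbb R^n$ is the sublevel set of the form $b(x)=|x|^d$, $d$ even. Lasserre [La] conjectured that $b$ minimizes $v(f)=\mathrm{vol}\{f\le1\}$ among forms of no larger Bombieri norm. Kozhasov and Lasserre [KL] proved this for every $O(n)$-invariant norm. Lê and Nguyen-Dang [LN, §4.3] obtained the same conclusion for intrinsic and dual volumes of sublevel sets of convex forms. All these functionals are convex in $f$, and symmetry then identifies the minimizer.

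By Weyl's law, the volume of a domain is determined by the growth of the sums $\lambda_1+\dots+\lambda_m$ of its Dirichlet eigenvalues. One can therefore ask whether the ball is already extremal for finite $m$. For $d=2$ it is, by the inequality of Laugesen and Siudeja for ellipsoids [LS1]. For starlike domains, upper bounds are due to Pólya and Szegő [PS] and Freitas and Krejčiřík [FK] when $m=1$, and to Laugesen and Siudeja [LS2] for all $m$. These bounds carry an extra factor involving the gradient of the radial function. Second variations at the ball, for fixed $m$ and $n=2,3$, were computed by Baur [Ba].

### Contribution

We answer the question for $d\ge4$. The ball is the unique maximizer of $\lambda_1+\dots+\lambda_m$:

- for *every* $O(n)$-invariant norm, as soon as $m\ge C_nd^n$;
- for *Bombieri norm*, for every $m\ge1$.

The first statement implies the main theorem of [KL], with a stability estimate. It fails for the $L^1$-norm when $m\le c'_nd^n$, so the convexity argument of [KL, LN] is not available. Along the way we correct the optimal constant in the theorem of [KL] on sums of squares.

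## 1. Main results

Throughout, $n\ge2$, $d\ge4$ is even, and $\mathcal F_{d,n}$ is the space of real $n$-variate forms of degree $d$. We write $\langle\cdot\rangle$ for the mean over the unit sphere $\mathbb S$ and $|U|$ for volume. Balls are open.

For an open set $U$, let $\lambda_j(U)$ be the min-max values of the Dirichlet Laplacian, and let $S_m(U)=\sum_{j\le m}\lambda_j(U)$. For $U=\{f<1\}$ we write $\lambda_j(f)$ and $S_m(f)$. Given a norm on $\mathcal F_{d,n}$, consider
$$\mathbf P^m_{\|\cdot\|}:\qquad\sup\{S_m(f):\ \|f\|\le\|b\|\}.$$
Since $S_m$ is homogeneous of degree $2/d$, the bound $\|b\|$ is only a normalization. If $f$ takes a negative value, then $\{f<1\}$ contains an open cone and $S_m(f)=0$. Hence only nonnegative forms matter. Put $\Theta(t)=t^2/(1+|t|)$.

**Theorem 1.1.** *There are $C_n,c_n>0$, depending only on $n$, with the following property. If $\|\cdot\|$ is $O(n)$-invariant and $m\ge C_nd^n$, then $b$ is the unique optimal solution of $\mathbf P^m_{\|\cdot\|}$. Moreover, every nonnegative $f$ with $\|f\|\le\|b\|$ satisfies*
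$$S_m(f)\le\Big(1-\frac{c_n}d\langle\Theta(f-1)\rangle\Big)S_m(b).\tag{1}$$

The form $b/2$ shows that the order $1/d$ of the remainder is optimal. We do not compute $C_n$ or $c_n$.

**Remark.** Let $W_n=\frac{4\pi^2n}{n+2}|\mathrm B|^{-2/n}$. The Li–Yau inequality [LY] gives $S_m(f)\ge W_nm^{1+2/n}v(f)^{-2/n}$, and for $f=b$ the two sides are asymptotically equal by Weyl's law. Letting $m\to\infty$ in (1) gives
$$v(f)\ge\Big(1-\frac{c_n}d\langle\Theta(f-1)\rangle\Big)^{-n/2}v(b).$$
This contains the theorem of [KL] on invariant norms, including uniqueness.

### 1.1. $L^1$-norm on the sphere

The norm $\langle|f|\rangle$ shows that the order $d^n$ cannot be lowered.

**Theorem 1.2.** *There is $c'_n>0$ such that, for all sufficiently large even $d$, some positive definite $f\in\mathcal F_{d,n}$ with $\langle f\rangle=1$ satisfies $\lambda_j(f)>\lambda_j(b)$ for all $j\le c'_nd^n$.*

### 1.2. Bombieri norm

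This norm is defined by $\|f\|_B^2=f(\partial)f/d!$.

**Theorem 1.3.** *If $f$ is nonnegative and $\|f\|_B\le\|b\|_B$, then for every $m\ge1$*
$$S_m(f)\le\Big(1-\frac{\|f-b\|_B^2}{8d\,\|b\|_B^2}\Big)S_m(b).$$

By the Faber–Krahn inequality, the case $m=1$ alone implies Lasserre's conjecture.

### 1.3. Sums of squares

Let $\mathbf m(x)\in\mathbb R^N$ be the vector of rescaled monomials $\binom{d/2}\alpha^{1/2}x^\alpha$, $|\alpha|=d/2$. Fix a norm on symmetric $N\times N$ matrices that is invariant under conjugation by $O(N)$, and put
$$M=\langle\mathbf m\mathbf m^t\rangle,\qquad\mu=\max\{\operatorname{tr}GM:\ G\succeq0,\ \|G\|\le1\}.$$

**Corollary 1.4.** *Among the forms $\mathbf m^tG\,\mathbf m$ with $G\succeq0$ and $\|G\|\le1$, the form $\mu b$ is the unique maximizer of $S_m$ for $m\ge C_nd^n$, and the unique minimizer of $v$. For the Schatten $p$-norm, $\mu=\|M\|_{p/(p-1)}$. For Frobenius norm, all $m\ge1$ are allowed.*

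**Remark.** The arXiv version of [KL] gives $b/\|\mathrm{id}_N\|$ as the minimizer of $v$. This factor is not correct in general, because $\mathrm{id}_N$ need not be a Gram matrix of $b$ of least norm. For $d=4$, the representation $b=(|x|^2)^2$ has a Gram matrix of nuclear norm $n<N$.

### 1.4. Probabilistic interpretation

By weak majorization, Theorem 1.3 gives $\sum_je^{-t\lambda_j(f)}\ge\sum_je^{-t\lambda_j(b)}$ for all $t>0$. By the Feynman–Kac formula, $(4\pi t)^{n/2}$ times the left side is the expected volume of the set of translations that place a Brownian loop of duration $2t$ inside $\{f<1\}$. Under a bound on Bombieri norm, the ball therefore minimizes this expected volume for every duration. Duration zero corresponds to [KL].

## 2. Preliminaries and auxiliary results

Constants $C,c>0$ depend only on $n$ and on any displayed subscripts. Averaging $f$ over $O(n)$ produces $\langle f\rangle b$. Hence, for an invariant norm,
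$$\|f\|\le\|b\|\ \Longrightarrow\ \langle f\rangle\le1.\tag{2}$$

**Lemma 2.1.** *For $f\in\mathcal F_{d,n}$ we have $\|f\|_B^2/\|b\|_B^2\ge\langle f^2\rangle+\langle|\nabla_{\mathbb S}f|^2\rangle/(2d)$. The Bombieri product of $f$ and $b$ is $\langle f\rangle\|b\|_B^2$.*

*Proof.* Write $f=\sum_{k\text{ even}}|x|^{d-k}Y_k$, with $Y_k$ harmonic of degree $k$. This decomposition is orthogonal for all the products involved, which gives the second claim. The standard identities
$$\Delta(|x|^{2i}Y_k)=2i(2i+2k+n-2)|x|^{2i-2}Y_k,\qquad Y_k(\partial)Y_k=n(n+2)\cdots(n+2k-2)\langle Y_k^2\rangle$$
give $\|f\|_B^2/\|b\|_B^2=\sum w_k\langle Y_k^2\rangle$, where $w_0=1$ and $w_{k+2}/w_k=(n+d+k)/(d-k)$. Thus $w_{k+2}\ge w_k+(n+2k)/d$, and by induction $w_k\ge1+k(k+n-2)/(2d)$. ∎

Forms of degree $d$ oscillate at scale $1/d$, so we work on the dilated ball $D=d\mathrm B$. Functions on $\mathbb S$ are extended to be homogeneous of degree zero.

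**Lemma 2.2.** *Let $g$ be a polynomial of degree at most $d$ on $\mathbb S$, and put*
$$\Gamma(x)=\int_{\partial D}\frac{|g(y)|\,dy}{(1+|x-y|)^{n+1}},\qquad I=\int_{\partial D}\Theta(g).$$
*Then $|\partial^\alpha g|\le C_\alpha\Gamma$ on $\partial D$, and $\int_{\mathbb R^n}\Theta(\Gamma)+\int_{\partial D}\Theta(\Gamma)\le CI$. Moreover,*
$$\Gamma(x)\le(1+|x-y|)^{n+1}\Gamma(y)\quad\text{for all }x,y.\tag{3}$$

*Proof.* By [DX, §2.6], polynomials of degree at most $d$ on $\mathbb S$ are reproduced by a kernel $K_d(\theta\cdot\theta')$ satisfying
$$|K_d^{(i)}(\cos\varphi)|\le C_{i,l}\,d^{n-1+2i}(1+d\varphi)^{-l}\quad\text{for all }i,l.$$
For $x=d\theta$ and $y=d\theta'$ we have $\theta\cdot\theta'=1-|x-y|^2/(2d^2)$, so the chain rule gives the derivative bounds.

The kernel defining $\Gamma$ has uniformly bounded integrals over $\partial D$ and over $\mathbb R^n$. The function $\Theta$ is convex, vanishes at zero, and satisfies $\Theta(Ct)\le C^2\Theta(t)$ for $C\ge1$. Jensen's inequality and Fubini's theorem give the integral bound. The triangle inequality gives (3). ∎

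For $0<h\le1$ and a bounded open set $U$, define the Riesz mean
$$R(U)=\frac{(2\pi h)^n}K\sum_j(1-h^2\lambda_j(U))_+,\qquad K=\int(1-|\xi|^2)_+\,d\xi=\frac{2|\mathbb S|}{n(n+2)}.$$
We use three standard facts.

- The sum defining $R(U)$ is the maximum of $\sum_j\int(|v_j|^2-h^2|\nabla v_j|^2)$ over finite families in $H^1_0(U)$ with $\sum v_j\otimes\bar v_j\le1$.
- Berezin's inequality [Be, LY] states that $R(U)\le|U|$.
- Orthonormal eigenfunctions with $h^2\lambda_j<1$ satisfy $\sum u_j^2\le Ch^{-n}$, by comparison with the free heat kernel.

**Lemma 2.3.** *Let $U,U'$ be bounded open sets with boundaries of measure zero. Put $Z_+=U'\setminus\overline U$ and $Z_-=U\setminus U'$, and let $\mathcal N$ be the $\sqrt h$-neighbourhood of $\partial Z_+\cup\partial Z_-$. Then*
$$R(U')-R(U)\ge|U'|-|U|-C|\mathcal N|-C\sqrt h\,(|Z_+|+|Z_-|).$$

*Proof.* We have $R(U')\ge R(U\cap U')+R(Z_+)$. A cube $Q$ of diameter $\sqrt h/2$ has $R(Q)\ge(1-C\sqrt h)|Q|$, by its explicit spectrum. The grid cubes contained in $Z_+$ therefore give $R(Z_+)\ge|Z_+|-|\mathcal N|-C\sqrt h|Z_+|$.

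Let $Z$ be the $\sqrt h$-neighbourhood of $Z_-$. Choose $\chi_1^2+\chi_2^2=1$ with $\chi_1=0$ near $Z_-$, $\operatorname{supp}\chi_2\subset Z$ and $|\nabla\chi_i|^2\le C/h$. Apply the IMS localization formula
$$\sum_i|\nabla(\chi_iu)|^2=|\nabla u|^2+u^2\sum_i|\nabla\chi_i|^2$$
to the eigenfunctions of $U$. The three facts above give $R(U)\le R(U\cap U')+(1+Ch)|Z|$. Finally, $|Z|\le|Z_-|+|\mathcal N|$. ∎

Let $0<\omega\le1$ be an integrable function satisfying (3). Let $\mathcal S^k$ be the class of symbols $s(x,\xi)$ all of whose derivatives are $O(\omega(x)^k(1+|\xi|)^{-l})$ for every $l$. Let $\operatorname{Op}$ be the Weyl quantization with parameter $h$, and let $\{s,s'\}=\partial_\xi s\cdot\partial_xs'-\partial_xs\cdot\partial_\xi s'$.

We use the following from [DS, Ch. 7 and Thm. 9.4]. Suppose that $s\in\mathcal S^k$ and that all derivatives of $s'$ are $O(\omega^l(1+|\xi|)^2)$.

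- The products of $\operatorname{Op}(s)$ and $\operatorname{Op}(s')$ have symbols in $ss'+h\mathcal S^{k+l}$.
- The operator $\frac ih[\operatorname{Op}(s),\operatorname{Op}(s')]$ has symbol in $\{s,s'\}+h\mathcal S^{k+l}$.
- The trace norm of $\operatorname{Op}(s)$ is $O(h^{-n}\int\omega^k)$.

The constants depend on $\omega$ only through (3).

The next lemma is a weighted form of the classical local Weyl law. Let $u_j$ be the real orthonormal eigenfunctions of $D$ with $h^2\lambda_j(D)<1$, extended by zero, and let $\gamma$ be the projection onto their span.

**Lemma 2.4.** *For $k=2,3$,*
$$h^n\sum_j\int\omega^k(u_j^2+h^2|\nabla u_j|^2)\le C\int\omega^k.\tag{4}$$
*If $F$ is a matrix field with $|F|\le C\omega^2$, and $s$ lies in a bounded subset of $\mathcal S^2$, then*
$$(2\pi h)^n\Big(\sum_j\int h^2F\nabla u_j\cdot\nabla u_j+\operatorname{tr}\gamma\operatorname{Op}(s)\Big)=\int_{D\times\mathrm B}(F\xi\cdot\xi+s)+o(1)\int\omega^2$$
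*as $h\to0$, uniformly in $d$, $\omega$, $F$ and $s$.*

*Proof.* The density bound and Caccioppoli's inequality
$$\int\chi^2|\nabla u_j|^2\le\int(2\lambda_j\chi^2+4|\nabla\chi|^2)u_j^2$$
show that $h^n\sum(u_j^2+h^2|\nabla u_j|^2)$ has bounded mean on every ball of radius $h$. Together with (3), this proves (4).

If $x\in D$ and $\operatorname{dist}(x,\partial D)\ge\sqrt h$, then $(D-x)/h$ contains $h^{-1/2}\mathrm B$. Along any such sequence with $h\to0$, the Dirichlet Laplacians of these sets converge to the free Laplacian in the strong resolvent sense. The latter has no eigenvalues, so the spectral projections converge strongly.

Their kernels $h^n\gamma(x+hy,x+hz)$ remain uniformly bounded after applying any powers of $\Delta_y$ and $\Delta_z$. By elliptic regularity they converge in $C^\infty_{\rm loc}$ to $(2\pi)^{-n}\int_{\mathrm B}e^{i(y-z)\cdot\xi}d\xi$. Since the sequence was arbitrary, the convergence is uniform in $x$ and $d$.

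This handles the term with $F$ away from $\partial D$. For the other term, write
$$(2\pi h)^n\operatorname{tr}\gamma\operatorname{Op}(s)=\int_D\int_{\mathbb R^n}h^n\gamma\big(x+\tfrac{hy}2,x-\tfrac{hy}2\big)\Big(\int e^{-iy\cdot\xi}s(x,\xi)\,d\xi\Big)dy\,dx.$$
The innermost integral is $O(\omega(x)^2(1+|y|)^{-n-1})$, so dominated convergence applies in $y$. In both terms, the boundary layer of width $\sqrt h$ contributes $O(\sqrt h)\int\omega^2$, by (3) and the first paragraph. ∎

## 3. Proof of main results

Transplanting eigenfunctions and using rotational symmetry is the method of [LS1, LS2]. For Theorem 1.1 we add a unitary correction adapted to the chords of the ball, in the spirit of Weinstein's averaging method [We]. For Theorem 1.3 we use a map that is projective on each ray, in place of the linear one of [LS2].

### Proof of Theorem 1.1

By (2) it suffices to treat nonnegative $f\ne b$ with $\langle f\rangle\le1$. Put $g=f|_{\mathbb S}-1$ and $a=n/d$. Take $\Gamma$ and $I=a|D|\langle\Theta(g)\rangle$ from Lemma 2.2. Define
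$$\varrho=d\max(1+g,\tfrac14)^{-1/d},\qquad\Omega=\{|x|<\varrho(x)\}\subset d\{f<1\}.$$
We shall prove that
$$R(\Omega)\ge R(D)+cI\qquad\text{for }h\le h_0(n).\tag{5}$$
We use small parameters $\tau$, $\delta$, $h$, chosen in this order. All estimates are uniform in $d$ and $f$.

**Step 1: truncation.** Choose a smooth $0$-homogeneous function $0\le\zeta\le1$ whose derivatives are uniformly bounded near $\partial D$. Require $\zeta=0$ on $\partial D\cap\{\Gamma>\delta\}$, and $\zeta=1$ at points of $\partial D$ at distance at least one from that set. Put $g_1=\zeta g$ and $\omega=\min(\Gamma,\delta)$. By Lemma 2.2,
$$|\partial^\alpha g_1|\le C_\alpha\omega\ \text{ for }\big||x|-d\big|\le1,\qquad\int\omega^2\le CI,\qquad\int\omega^3\le C\delta I.$$

For $0\le\varepsilon\le1$ let $\varrho_\varepsilon=d(1+\varepsilon g_1)^{-1/d}$ and $\Omega_\varepsilon=\{|x|<\varrho_\varepsilon\}$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For small $\delta$,
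$$\Phi_\varepsilon(x)=x+\chi(|x|-d)(\varrho_\varepsilon-d)\,x/|x|$$
is a diffeomorphism of $\mathbb R^n$ taking $D$ onto $\Omega_\varepsilon$. For $k\ge1$, all $x$-derivatives of $\partial_\varepsilon^k\Phi_\varepsilon$ are $O(\omega^k)$. Dots will denote $\varepsilon$-derivatives at zero. Put $V=\dot\Phi=-\chi g_1x/|x|$.

Define a unitary map $T_\varepsilon:L^2(D)\to L^2(\Omega_\varepsilon)$ by $(T_\varepsilon u)\circ\Phi_\varepsilon=(\det\Phi_\varepsilon')^{-1/2}u$. The form $q_\varepsilon(u)=h^2\int|\nabla T_\varepsilon u|^2$ belongs to a differential operator $A_\varepsilon$ with Weyl symbol
$$p_\varepsilon+h^2v_\varepsilon(x),\qquad p_\varepsilon=|(\Phi_\varepsilon')^{-t}\xi|^2,\quad v_0=0.$$
The $k$-th $\varepsilon$-derivatives of its coefficients are $O(\omega^k)$, together with all their $x$-derivatives.

**Step 2: a correction along chords.** We construct a real $w\in\mathcal S^1$, with bounds depending only on $n$ and $\tau$ and with support in $|x|\le d-\tau$, such that
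$$\frac1K\int_{D\times\mathbb S}\big(\xi\cdot\partial_x(V\cdot\xi+w)\big)^2\le\frac{n+3}{n+4}\,\frac{a(a+1)}2|D|\langle g_1^2\rangle+C\sqrt\tau\,I.\tag{6}$$

For $(x,\xi)\in D\times\mathbb S$, let $x_\pm=x\pm t_\pm\xi$ be the endpoints of the chord through $x$ with direction $\xi$. Write its length as $2d\kappa$. Then $V(x_\pm)\cdot\xi=\mp\kappa g_1(x_\pm)$, and
$$|\xi\cdot x|\le\kappa|x|,\qquad t_+t_-=d^2-|x|^2.\tag{7}$$
Put $L=(n+4)d/(n+d)$. Since $d\ge4$, we have $4\le L\le\min(d,n+4)$. Choose a smooth $\psi$ with $\psi(0)=1$, $\psi=0$ on $[1,\infty)$ and $\psi'^2\le\frac{n+3}{n+2}$. Define
$$\tilde w=\kappa g_1(x_-)\,\psi\Big(\frac{t_-}{2\kappa L}\Big)-\kappa g_1(x_+)\,\psi\Big(\frac{t_+}{2\kappa L}\Big).$$
Because $L\le d$, this function agrees with $V\cdot\xi$ at both endpoints. Moreover,
$$\xi\cdot\partial_x\tilde w=\frac1{2L}\sum_\pm g_1(x_\pm)\,\psi'\Big(\frac{t_\pm}{2\kappa L}\Big),$$
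which is $O(\omega(x))$ by (3).

Each summand is supported on a fraction $L/d$ of the chord, and $x_\pm$ are uniformly distributed on $\partial D$ by symmetry. Hence the mean of $(\xi\cdot\partial_x\tilde w)^2$ over $D\times\mathbb S$ is at most $\frac{n+3}{n+2}\langle g_1^2\rangle/(Ld)$. Multiplying by $|D||\mathbb S|/K$ gives exactly the first term on the right of (6).

Take a smooth $\eta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$w=\eta(\kappa/\tau)\,\eta\big((d-|x|)/\tau\big)\,(\tilde w-V\cdot\xi).$$
The first factor is constant along chords. By (7), the derivative of the second factor along a chord is $O(\kappa/\tau)$. Where this derivative and the first factor are both nonzero, (7) gives $\min t_\pm\le4\tau/\kappa\le4$. There we have $\tilde w-V\cdot\xi=O(\omega\tau/\kappa)$.

Consequently $e=\xi\cdot\partial_x(V\cdot\xi+w-\tilde w)$ is $O(\omega)$, uniformly in $\tau$. It vanishes unless $|\xi\cdot x|\le2\tau|x|$ or $d-|x|\le2\tau$. Thus $\int e^2\le C\tau I$, and (6) follows by Cauchy–Schwarz.

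It remains to check the symbol bounds. On the support of $w$ we have $\kappa=(1-|x\wedge\xi|^2/d^2)^{1/2}\ge\tau$, so the derivatives of $\kappa$ are bounded. Each $t_\pm$ matters only where $t_\pm\le2L$. There it is a root of $(|x\pm t\xi|^2-d^2)/(2d)$, a function with bounded derivatives whose $t$-derivative at the root is $\kappa$. The implicit function theorem and (3) give $|\partial^\alpha w|\le C_{\alpha,\tau}\omega$. Extend $w$ homogeneously in $\xi$, and multiply by a fixed cutoff in $|\xi|$ equal to one near $1$.

**Step 3: the energy of the trial functions.** Choose $\chi_0\in C_c^\infty(D)$ equal to one for $|x|\le d-\tau$, with derivatives bounded in terms of $\tau$. Put
$$W=\chi_0\operatorname{Op}(w)\chi_0,\qquad\operatorname{ad}X=\tfrac ih[W,X].$$
The operator $W$ is self-adjoint, has symbol in $w+h\mathcal S^1$, and has a kernel in $C_c^\infty(D\times D)$. So the functions $T_1e^{-iW/h}u_j$ are orthonormal in $L^2$ and lie in $H_0^1(\Omega_1)$. Therefore
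$$R(\Omega_1)-R(D)\ge-\mathcal E/K,\qquad\mathcal E=(2\pi h)^n\sum_j\big(q_1(e^{-iW/h}u_j)-q_0(u_j)\big).$$

Taylor's formula for $t\mapsto\sum q_1(e^{-itW/h}u_j)$ gives, at $t=1$,
$$\sum q_1(u_j)+\operatorname{tr}\gamma\big(\operatorname{ad}A_1+\tfrac12\operatorname{ad}^2A_1\big),$$
with an error bounded by the trace norm of $\operatorname{ad}^3A_1$. The three operators
$$\operatorname{ad}^3A_1,\qquad\operatorname{ad}^2(A_1-A_0),\qquad\operatorname{ad}(A_1-A_0-\dot A)$$
have symbols in $\mathcal S^3$. Also $\operatorname{tr}\gamma\operatorname{ad}A_0=0$, since the $u_j$ are eigenfunctions. Expanding $q_1(u_j)$ in $\varepsilon$, with (4) for the remainder, we obtain
$$\mathcal E=(2\pi h)^n\Big(\sum\dot q(u_j)+\tfrac12\sum\ddot q(u_j)+\operatorname{tr}\gamma\big(\operatorname{ad}\dot A+\tfrac12\operatorname{ad}^2A_0\big)\Big)+O_\tau(\delta I).$$

The first-order term can be computed exactly. Hadamard's formula and Rellich's identity read
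$$\dot q(u_j)=h^2\int_{\partial D}g_1|\nabla u_j|^2,\qquad\int_{\partial D}|\nabla u_j|^2=\frac{2\lambda_j(D)}d.$$
The span of the $u_j$ is rotation invariant, so $\sum|\nabla u_j|^2$ is constant on $\partial D$. Hence
$$(2\pi h)^n\sum\dot q(u_j)=\frac2d\langle g_1\rangle(2\pi h)^n\sum q_0(u_j)=\sigma Ka|D|\langle g_1\rangle.$$
Here $\sigma$ depends only on $n$ and $h/d$, and $\sigma=1+o(1)$ by Weyl's law for $\mathrm B$.

By Lemma 2.4, the second-order terms equal
$$\int_{D\times\mathrm B}\big(\tfrac12\ddot p+\{w,\dot p+\tfrac12z\}\big)+o(1)I,\qquad z=\{w,p_0\}=-2\xi\cdot\partial_xw.$$
The lower-order terms of $\ddot q$ contribute $O(hI)$ by (4). By the divergence theorem, $\int_{D\times\mathrm B}\{w,s\}=\frac12\int_{D\times\mathbb S}sz$. The integral above thus equals
$$\frac12\int_{D\times\mathrm B}\ddot p-\frac14\int_{D\times\mathbb S}\dot p^2+\frac14\int_{D\times\mathbb S}(\dot p+z)^2.$$

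Now differentiate twice the identity
$$\int_{D\times\mathbb R^n}(1-p_\varepsilon)_+=K|\Omega_\varepsilon|=K|D|\langle(1+\varepsilon g_1)^{-a}\rangle.$$
It shows that the first two terms add up to $-\frac12Ka(a+1)|D|\langle g_1^2\rangle$. Since $\dot p+z=-2\xi\cdot\partial_x(V\cdot\xi+w)$, the third term is controlled by (6). Altogether,
$$R(\Omega_1)-R(D)\ge|D|\Big(-\sigma a\langle g_1\rangle+\frac{a(a+1)}{2(n+4)}\langle g_1^2\rangle\Big)-\big(C\sqrt\tau+C_\tau\delta+o(1)\big)I.\tag{8}$$

**Step 4: removing the truncation.** We have $\langle|g|\rangle\le2$, so Lemma 2.2 gives $|g|\le Cd^{n-1}$. Hence $\varrho$ and $\varrho_1$ lie between $cd$ and $\sqrt2d$, and radial projection onto $\partial D$ is uniformly Lipschitz near their graphs. On $\partial D$, the functions $\varrho-d$ and $\varrho_1-d$ and their gradients are $O(\Gamma)$.

By (3), we have $g=g_1$ and $\varrho=\varrho_1$ wherever $\Gamma<c\delta$. Apply Lemma 2.3 with $U=\Omega_1$ and $U'=\Omega$. By (3) again, the sets $Z_\pm$ and $\mathcal N$ project into $Y=\partial D\cap\{\Gamma\ge c'\delta\}$. Over a point of $Y$, the radial length of $Z_\pm$ is $O(\Gamma)$, and that of $\mathcal N$ is $O(\sqrt h(1+\Gamma))$. Since
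$$\int_Y(1+\Gamma)\le C_\delta\int_{\partial D}\Theta(\Gamma)\le C_\delta I,$$
we conclude that
$$R(\Omega)-R(\Omega_1)\ge|\Omega|-|\Omega_1|-C_\delta\sqrt h\,I,\qquad a|D|\langle|g-g_1|\rangle\le C_\delta I.\tag{9}$$

For $t\ge-1$ put $\beta(t)=\max(1+t,\frac14)^{-a}-1+at$. Then
$$\beta(t)\ge a\big(t-\log\max(1+t,\tfrac14)\big)\ge\tfrac a2\Theta(t),$$
and
$$|\Omega|-|\Omega_1|=|D|\big\langle\beta(g)-\beta(g_1)-a(g-g_1)\big\rangle.$$
For small $\delta$ we have $\beta(g_1)\le a(a+1)g_1^2$. We also have $\beta(g_1)\le\beta(g)$, because $g_1=\zeta g$ vanishes unless $|g|\le C\delta$, and $\beta$ is convex near its minimum point $0$.

Add (8) and (9). The linear terms are
$$a|D|\big(-\sigma\langle g\rangle+(\sigma-1)\langle g-g_1\rangle\big)\ge-o(1)I,$$
since $\langle g\rangle\le0$. The other main terms total at least $|D|\langle\beta(g)\rangle/(2(n+4))$. Thus
$$R(\Omega)-R(D)\ge\Big(\frac1{4(n+4)}-C\sqrt\tau-C_\tau\delta-o(1)\Big)I,$$
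where $o(1)\to0$ as $h\to0$ with $\tau$ and $\delta$ fixed. This proves (5).

**Step 5: eigenvalue sums.** Let $U=\Omega/d\subset\sqrt2\,\mathrm B$ and $\Lambda=\lambda_m(U)$. Then $\Lambda\ge\lambda_m(\mathrm B)/2\ge cm^{2/n}$. If $m\ge C_nd^n$, we may use (5) with $h=d/\sqrt\Lambda$. It gives
$$m\Lambda-S_m(U)=\sum_j(\Lambda-\lambda_j(U))_+\ge m\Lambda-S_m(\mathrm B)+\frac cd\Lambda^{1+n/2}\langle\Theta(g)\rangle.$$
Since $\Lambda^{1+n/2}\ge cS_m(\mathrm B)$ and $S_m(f)\le S_m(U)$, inequality (1) follows. ∎

### Proof of Theorem 1.2

We use an effect familiar from homogenization: a rapidly oscillating Dirichlet boundary acts like a smooth one shifted inwards.

Fix a small $\varepsilon>0$ and let $d\to\infty$. Write $x_1=|x|\cos\vartheta$ and $y=-d\log|x|$. The function
$$f_0=1+\varepsilon\cos d\vartheta+\cos^d\vartheta$$
is an even polynomial of degree $d$ in $\cos\vartheta$, so it is the restriction of a form to $\mathbb S$. Its mean tends to one. Put $f=f_0/\langle f_0\rangle$, so that $\{f<1\}=\{y>\log f(\vartheta)\}$.

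Let $\eta(\vartheta)$ be a cutoff that vanishes within distance $1/(2\sqrt d)$ of the poles and equals one beyond distance $1/\sqrt d$, with $\eta^{(k)}=O(d^{k/2})$. On the layer $U=\{\log f(\vartheta)<y<1/\varepsilon\}$ consider
$$\psi=y-\frac{\varepsilon^2}8-\eta\Big(\varepsilon e^{-y}\cos d\vartheta+\frac{\varepsilon^2}4e^{-2y}\cos2d\vartheta\Big)-\varepsilon^5y^2.$$
This function increases in $y$. Where $\eta=1$, Taylor expansion at $y_*=\log(1+\varepsilon\cos d\vartheta)$ gives $\psi(y_*)=\varepsilon^2/8+O(\varepsilon^3)$, and $y\ge y_*-o(1)$ on $U$. Where $\eta\ne1$, we have $\cos^d\vartheta\ge1/2$, so $y\ge1/3$. In both cases $0<\psi\le2/\varepsilon$ on $\overline U$.

In these coordinates
$$|x|^2\Delta=d^2\partial_y^2-(n-2)d\,\partial_y+\partial_\vartheta^2+(n-2)\cot\vartheta\,\partial_\vartheta.$$
Hence $|x|^2\Delta\psi=-2\varepsilon^5d^2+O_\varepsilon(d^{3/2})$, and $-\Delta\psi\ge\frac12\varepsilon^6d^2\psi$ for large $d$. On the inner sphere $|x|=\rho:=e^{-1/(\varepsilon d)}$ we have $\psi/\psi_y=1/\varepsilon-\varepsilon^2/8+O(\varepsilon^3)$. There, consequently,
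$$-\partial_r\psi/\psi\ge\alpha:=(\varepsilon+\varepsilon^4/9)d.$$

Suppose that $\lambda_j(f)\le\lambda:=\lambda_j(b)\le\varepsilon^6d^2/4$. For $u\in H_0^1(\{f<1\})$, integrating $|\nabla u|^2\ge\nabla\psi\cdot\nabla(u^2/\psi)$ over $U$ gives
$$\int(|\nabla u|^2-\lambda u^2)\ge Q(u)+\frac{\varepsilon^6d^2}4\int_Uu^2,$$
where
$$Q(u)=\int_{\rho\mathrm B}(|\nabla u|^2-\lambda u^2)+\alpha\int_{\rho\mathbb S}u^2.$$
So the span of the first $j$ eigenfunctions of $\{f<1\}$ restricts injectively to $\rho\mathrm B$, and $Q\le0$ on it. The Robin problem on $\rho\mathrm B$ with parameter $\alpha$ therefore has $j$ eigenvalues not exceeding $\lambda$.

Let $u\ne0$ be in the span of the corresponding Robin eigenfunctions. By separation of variables, its trace involves only spherical harmonics of eigenvalue at most $\lambda\rho^2$. Extend $u$ to $\mathrm B$ by $u(\rho\theta)(1-r)/(1-\rho)$. The added Dirichlet energy is at most
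$$\rho^{1-n}\Big(\frac1{1-\rho}+\lambda(1-\rho)\Big)\int_{\rho\mathbb S}u^2\le\big(\varepsilon+\varepsilon^5/4+o(1)\big)d\int_{\rho\mathbb S}u^2.$$
The last coefficient is smaller than $\alpha$. Hence $\int_{\mathrm B}(|\nabla u|^2-\lambda u^2)<0$, unless $Q(u)=0$ and the trace vanishes. In that case $u$ would be an eigenfunction with zero Cauchy data, which is impossible. The min-max principle gives $\lambda_j(b)<\lambda$, a contradiction.

Thus $\lambda_j(f)>\lambda_j(b)$ whenever $\lambda_j(b)\le\varepsilon^6d^2/4$. Since $\lambda_j(b)\le Cj^{2/n}$, the theorem follows. ∎

### Proof of Theorem 1.3

On $\mathbb S$ put $\tau=(f-1)/d$, and let $\mathcal D=\|f-b\|_B^2/(d\|b\|_B^2)$. Lemma 2.1 and the hypothesis $\|f\|_B\le\|b\|_B$ give
$$2\langle\tau\rangle\le-\mathcal D,\qquad d\langle\tau^2\rangle+\tfrac12\langle|\nabla\tau|^2\rangle\le\mathcal D.\tag{10}$$
Define a $C^1$ function $t$ on $\mathbb S$ by $t=\tau$ where $f\le1$, and $t=f^{1/d}-1$ where $f\ge1$. Then $t\ge-1/d$ and $1+t\ge f^{1/d}$. Hence
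$$U=\{r\theta:\ r<1/(1+t(\theta))\}\subset\{f<1\}.$$

Set $s=r/(1-tr)$ and $\varphi=s/r=1+ts$, so that $dr=ds/\varphi^2$. The map
$$(Tu)(r\theta)=\varphi^{(n+1)/2}u(s\theta)$$
is unitary from $L^2(\mathrm B)$ to $L^2(U)$. It takes eigenfunctions to Lipschitz functions vanishing on $\partial U$.

The eigenfunctions of $\mathrm B$ come in blocks $u=s^{-(n-1)/2}V(s)Y(\theta)$, where $Y$ runs through an orthonormal basis of spherical harmonics of degree $l$. With $\nu=l+n/2-1$ and $\kappa=\nu^2-1/4$, the function $V$ is a multiple of $\sqrt sJ_\nu(\sqrt\lambda s)$, and
$$-V''+\kappa s^{-2}V=\lambda V,\qquad\int_0^1V^2=1,\qquad V(1)=0,\qquad V'(1)^2=2\lambda.$$
Moreover $\lambda\ge j_{0,1}^2>5.7$, where $j_{0,1}$ is the first zero of $J_0$.

Write $v(r,t)=\varphi V(s)$. Within a block, $\sum Y^2$ and $\sum|\nabla Y|^2$ are constant, and $\sum Y\nabla Y=0$. So the average of $\int|\nabla Tu|^2$ over the block is $\langle E(t)+|\nabla t|^2P(t)\rangle$, where
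$$E(t)=\int\Big(v_r^2+\frac{\kappa v^2}{r^2}\Big)dr+e_0=\int_0^1\Big(\varphi^4V'^2-2t^2\varphi^2V^2+\frac{\kappa\varphi^2V^2}{s^2}\Big)ds+e_0,$$
$$P(t)=\int\frac{v_t^2}{r^2}\,dr=\int_0^1\varphi^2\big((sV)'\big)^2ds.$$
The boundary term $e_0=\frac{n-1}2\lim_{s\to0}V^2/s$ does not depend on $t$, and $E(0)=\lambda$.

Put $X_k=\int s^kV'^2$, $M_k=\int s^kV^2$ and $Z_k=\int s^k((sV)')^2=X_{k+2}-kM_k$. Multiplying the equation by $s^kV$ and by $2s^{k+1}V'$ gives, for $k=1,2$,
$$\lambda M_k=X_k+\Big(\kappa-\frac{k(k-1)}2\Big)M_{k-2},\qquad2\lambda=(k+1)(X_k+\lambda M_k)-(k-1)\kappa M_{k-2}.$$
Hence $4X_1+2\kappa M_{-1}=2\lambda$ and $6X_2=2\lambda+3-2\kappa$. It follows that
$$E(t)=\lambda+2\lambda t+(2\lambda+1-\kappa)t^2+4Z_1t^3+Z_2t^4.$$
Since $\kappa\ge-1/4$, we have $1-\kappa\le\lambda$ and
$$0\le Z_2\le Z_1\le Z_0=X_2\le\frac\lambda3+\frac7{12}\le\frac7{16}\lambda.$$

*Where $f\le1$.* Here $t=\tau\le0$, so $E\le\lambda(1+2\tau+3\tau^2)$ and $P\le\frac7{16}\lambda$.

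*Where $f\ge1$.* Using $d\ge4$, we get
$$E\le\tfrac\lambda2\big(1+(1+t)^4\big)=\tfrac\lambda2(1+f^{4/d})\le\lambda(1+2\tau).$$
Also $P\le\frac7{16}\lambda(1+t)^2$, and $(1+t)|\nabla t|=f^{2/d-1}|\nabla\tau|\le|\nabla\tau|$.

By (10) and $3\le7d/8$, the average energy of the block is therefore at most
$$\lambda\Big(1+2\langle\tau\rangle+3\langle\tau^2\rangle+\tfrac7{16}\langle|\nabla\tau|^2\rangle\Big)\le\lambda\Big(1-\frac{\mathcal D}8\Big).$$
Take the images under $T$ of the first $m$ eigenfunctions. If the last block is incomplete, choose from it the members whose images have least energy. These images are orthonormal and have total energy at most $(1-\mathcal D/8)S_m(b)$. The variational principle for $S_m$ completes the proof. ∎

### Proof of Corollary 1.4

A feasible form $f=\mathbf m^tG\,\mathbf m$ satisfies $\langle f\rangle=\operatorname{tr}GM\le\mu$. Thus Theorem 1.1 for the $L^1$-norm, and the remark following it, apply to $f/\mu$.

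Since $\mathbf m(x)\cdot\mathbf m(y)=(x\cdot y)^{d/2}$, the group $O(n)$ acts on $\mathbf m$ by orthogonal matrices. Averaging a matrix that attains $\mu$ over this action gives a feasible Gram matrix of $\mu b$. This proves the first claim. The value of $\mu$ for Schatten norms follows by duality, as $M\succeq0$.

For $p=2$ we have $\mu^2=\operatorname{tr}M^2=\langle x_1^d\rangle=\|b\|_B^{-2}$. Also $\|f\|_B\le\|G\|_2$, because symmetrization of tensors is an orthogonal projection. Hence Theorem 1.3 applies to $f/\mu$. ∎

## 4. Conclusion

The volume-minimizing property of the ball follows from inequalities for finite sums of Dirichlet eigenvalues. These hold for all invariant norms at once from a threshold of order exactly $d^n$, and for Bombieri norm from the first eigenvalue on. It remains open to determine the best constant in the threshold, and to describe all norms for which no threshold is needed.
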